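\documentclass[conference,10pt]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\cl}[1]{\langle #1\rangle}
\newcommand{\rd}[1]{\lfloor #1\rceil}
\newcommand{\Nq}{\mathcal{N}_q}

\begin{document}
\title{Unit-Rate Codes for Generalized Fano Networks That Succeed with Constant Probability Are Linear on a Constant Fraction of Inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The generalized Fano network with parameter $q$ has a vector linear solution exactly when the characteristic of the field divides $q$. We show that this linear solution is also present inside non-linear codes, even ones that fail on most inputs. Consider any code with $n$-bit sources and edges that is correct on at least a $1/K$ fraction of the inputs. On at least a $2^{-\Delta}$ fraction of the inputs it coincides, after renaming symbols, with the linear solution over a finite abelian group of exponent dividing $q$. Here $\Delta=\min\{2^{K^C},Cn\log K/\log n\}$, and $C$ depends only on $q$. The fraction is constant when $K$ is constant, and is $2^{-o(n)}$ when $\log K=o(\log n)$. The main step extracts an exact group from a metric approximation to an abelian group of bounded exponent. It follows also that a Steiner triple system with a positive proportion of the maximum number of Fano subplanes has a positive proportion of its triples embedded in a binary projective space of comparable size.
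\end{abstract}

\section{Introduction}
In network coding, the nodes of a network may compute on the symbols they receive. A code is vector linear when its alphabet is a vector space over a finite field and all these computations are linear. Linear codes suffice for multicast \cite{lyc}, but not in general. Dougherty \textit{et al.} \cite{dfz} proved this by combining the Fano network, whose linear solutions need characteristic $2$, with a network whose linear solutions need odd characteristic. Das and Rai \cite{dr} enlarged the Fano network to a network $\Nq$, for each $q\ge2$, that has a vector linear solution exactly when the characteristic divides $q$.

One would like to know whether the characteristic belongs to the network itself, or only to the decision to use linear codes. For perfect codes, which make no errors and use one alphabet for sources and edges, configurations of this kind are known to force a group structure \cite{matus,unach,cz,ctli}. Those arguments rely on the local functions being exact bijections in each variable. They do not apply if the edge alphabet has one extra letter, or if the code sometimes fails. Entropy arguments tolerate such imperfections, and Yashfe \cite{yashfe} recovers an abstract group from suitable limits of entropy functions. They do not, however, put a linear structure on the symbols of a given code.

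In this paper we find such a structure. Take any code for $\Nq$ with $n$-bit edges, $(n-r)$-bit sources and success probability $\varepsilon$. If $r$ and $1/\varepsilon$ are bounded, then on a constant fraction of the inputs the code is a renaming of the linear solution over a group of exponent dividing $q$. If $r+\log(1/\varepsilon)=o(\log n)$, the same holds on a $2^{-o(n)}$ fraction. When $q$ is a product of distinct primes, the linear code obtained is a product of vector linear codes in those characteristics. Passing to a subset is unavoidable, since a code may behave arbitrarily where it fails. The result also holds for the original Fano network. It does not cover $r$ proportional to $n$.

The closest earlier work is in additive combinatorics. Gowers and Long \cite{gl} studied cancellative operations that are associative on a positive proportion of triples. They showed that a dense part of such an operation agrees \emph{approximately} with multiplication in a metric group, announced an abelian analogue, and asked for a description of the resulting rough approximate groups (see also \cite{rfw}). Green \cite{green} proved that approximate agreement cannot in general be improved to exact agreement. We show that it can be for abelian groups of bounded exponent, which is the case that $\Nq$ produces. To our knowledge this was not known even for $q=2$.

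Several ingredients come from elsewhere. The norm defined by counting relations, and the idea of bounding its balls by making diagrams generic, are from \cite{gl}. Our use of generic points follows group configuration arguments \cite{btw} and the copy step of \cite{zy}. Lemma~\ref{contract} is the entropy decrement of Gowers, Green, Manners and Tao \cite{ggmt}, which we prove again with rounding errors. The passage from random variables to sets follows \cite{gmt}. Alternating between enlarging a structure and reducing its error is a strategy used by Kitaev \cite{kitaev} for approximate $C^*$-algebras.

Section~\ref{s1} contains the definitions. In Section~\ref{s2} we obtain a rough group from a code, and in Section~\ref{s3} an exact group from a rough group. Section~\ref{s4} gives the main theorem, and Section~\ref{s5} concludes.

\section{Preliminaries}\label{s1}
Fix $q\ge2$. Logarithms are to base $2$, and implied constants depend only on $q$ unless stated otherwise. For a set $S$, we write $mS$ for its $m$-fold sumset.

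The network $\Nq$ of \cite{dr} has sources $a$, $b=(b_1,\ldots,b_{q-1})$ and $c$. Write $b_{-i}$ for $b$ with $b_i$ omitted. The coded edges compute
\begin{gather*}
(a,b)\to w,\quad (b,c)\to x,\quad (w,x)\to y,\\
(w,c)\to z,\quad (y,z)\to u,\quad (x,b_{-i})\to e_i,
\end{gather*}
and, with $e=(e_1,\ldots,e_{q-1})$, the terminals must compute
\begin{gather*}
(a,y)\to c,\quad (u,b_{-i})\to b_i,\\
(z,e)\to a,\quad (e_i,b_i)\to c.
\end{gather*}
Over any abelian group $G$ of exponent dividing $q$, a solution is
\begin{equation}\label{std}
\begin{gathered}
u=\textstyle\sum_i b_i,\quad w=a+u,\quad x=u+c,\\
y=a-c,\quad z=w-c,\quad e_i=b_i+c.
\end{gathered}
\end{equation}

In a \emph{code of length $n$}, each of these $2q+5$ symbols is an $n$-bit string, and the functions are arbitrary. An input $(a,b,c)$ is \emph{correct} if all terminals succeed on it. We assume that a set $\Sigma_0$ of at least $2^{(q+1)n}/K$ correct inputs is given, where $K\ge2$. This includes codes with $(n-r)$-bit sources and success probability $\varepsilon$, for any $K\ge2^{(q+1)r}/\varepsilon$.

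The code is \emph{linear over $G$ on} a set $\Sigma$ of inputs if, for each symbol, the values it takes on $\Sigma$ can be mapped injectively into $G$ so that (\ref{std}) holds throughout $\Sigma$.

A \emph{norm} on an abelian group $F$ is a symmetric subadditive function $|\cdot|:F\to[0,\infty]$ vanishing only at $0$. An \emph{$(L,\rho)$-rough group of exponent $q$} is a finite set $A\subseteq F$ containing $0$ such that
\begin{itemize}
\item every element of $A-A$ is within distance $1$ of $A$;
\item $|q\alpha|\le1$ for all $\alpha\in A$;
\item every ball of radius $\rho$ contains at most $L$ points of $A$.
\end{itemize}
We write $\rd g$ for a fixed nearest point of $A$ to $g$, and $g\approx g'$ if $|g-g'|=O(1)$.

We organize our counting arguments using prefix Kolmogorov complexity $\kappa(\cdot|\cdot)$ \cite{lv}. Put $\delta=\lceil\log K\rceil$. Every conditioning string $B$ includes $n$ and $\delta$. A string $g$ is \emph{determined} by $B$, written $g\in\cl B$, if $\kappa(g|B)=O(\delta)$. A tuple $s$ of $d=O(1)$ symbols is \emph{free over} $B$ if $\kappa(s|B)\ge dn-O(\delta)$. A set of such tuples is \emph{dense} if it has at least $2^{dn-O(\delta)}$ members. In statements using these words, the constants in the conclusion depend only on those in the hypotheses, and never on $B$.

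We use four rules.
\begin{itemize}
\item[F1.] $(s,t)$ is free over $B$ if and only if $s$ is free over $B$ and $t$ is free over $(B,s)$.
\item[F2.] If a $d$-tuple $s$ is free over $B$ and $\kappa(s,g|B)\le dn+O(\delta)$, then $g\in\cl{B,s}$. In particular (\emph{exchange}), if $s\in\cl{B,t}$ for a $d$-tuple $t$, then $t$ is free over $B$ and $t\in\cl{B,s}$.
\item[F3.] If a $d$-tuple $t$ is free over $(B,g)$ and $\kappa(g,t|B)\le(j+d)n+O(\delta)$, then $\kappa(g|B)\le jn+O(\delta)$. In particular (\emph{dropping} $t$), $g\in\cl{B,t}$ then implies $g\in\cl B$.
\item[F4.] A set that is enumerable from $B$ and has a member free over $B$ is dense. For any $B'$, at least half of a dense set is free over $B'$.
\end{itemize}
Rule F4 is counting. The others follow from the identity
\[
\kappa(g,t|B)=\kappa(g|B)+\kappa(t|g,\kappa(g|B),B)+O(1),
\]
since a value $\kappa(g|B)=jn\pm h$ can be described in $O(\log(h+2))$ bits. By F3, $\cl{B,s}\cap\cl{B,t}=\cl B$ when $(s,t)$ is free over $B$.

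Suppose that $O(1)$ determinations hold for one free input. Append to $B$ the programs that witness them. By F4, the same programs work on a dense set of inputs, on which the determinations are exact functional dependencies. Decidable conditions satisfied by the original input can be kept as well. We call this \emph{fixing programs}.

\section{Generalized Fano network}\label{s2}
In this section we label the symbols of an arbitrary code by elements of a rough group. Call a triple a \emph{line} if each entry is determined by the other two.

\begin{lemma}\label{lines}
Let an input in $\Sigma_0$ be free over a string describing the code and $\Sigma_0$. Over that string, the triples
\begin{gather*}
(a,u,w),\quad(u,c,x),\quad(w,x,y),\\
(a,c,y),\quad(w,c,z),\quad(y,u,z),\quad(b_i,c,e_i)
\end{gather*}
are lines, and $u\in\cl b$, $x\in\cl{e_i,b_{-i}}$ and $z\in\cl{a,e}$.
\end{lemma}
\begin{IEEEproof}
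Exchange at the terminals gives $y\in\cl{a,c}$, $u\in\cl b$ and $e_i\in\cl{b_i,c}$. Hence $a\in\cl{z,e}\subseteq\cl{w,b,c}$ and $u\in\cl{y,z}\subseteq\cl{a,w,c}$. Dropping $c$ gives $a\in\cl{w,b}$ and $u\in\cl{a,w}$.

The tuple $(w,c,e_i,b_{-i})$ determines $a$, then $u$, and then $b_i$, so it is free. Exchange gives $b_i\in\cl{c,e_i}$ and $x\in\cl{e_i,b_{-i}}$. Thus $(a,c,e)$ is free, and exchange gives $z\in\cl{a,e}$.

Over $b_{-1}$, the symbols $u$ and $b_1$ determine each other, so $(a,u,w)$ and $(u,c,x)$ are lines over $b_{-1}$. Each triple on the left below, together with $b_{-1}$ and the earlier rows, determines the input. It is therefore free, and exchange gives the conclusion on the right without using $b_{-1}$.
\[
\begin{array}{c|c}
(a,w,y)&x\in\cl{w,y}\\
(c,w,y)&a\in\cl{c,y}\\
(c,x,y)&w\in\cl{x,y}\\
(a,u,y)&z\in\cl{u,y}\\
(a,c,z)&w\in\cl{c,z}\\
(c,u,z)&y\in\cl{u,z}\\
(u,w,z)&c\in\cl{w,z}
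\end{array}
\]
In particular $y,z,w,x\in\cl{a,u,c}$. Since $b_{-1}$ is free over $(a,u,c)$, it can be dropped from the first two lines.
\end{IEEEproof}

Fixing programs, we obtain a dense $\Sigma_1\subseteq\Sigma_0$ on which all these dependencies are exact. Let $B_0$ describe the code and $\Sigma_1$, and choose $\omega\in\Sigma_1$ free over $B_0$. The \emph{face} of an input is its triple $(u,c,x)$. We write $x=x(u,c)$, and call a face free if $(u,c)$ is free.

Let $R_\eta$ be the set of faces of inputs in $\Sigma_1$ with $y=\eta$. For $\omega$, the symbol $y$ is free over $(u,c)$. By F4 we can choose $\eta$ free over $(B_0,\omega)$ so that $R=R_\eta$ contains the face of $\omega$. Put $B_1=(B_0,\eta)$.

Likewise, choose two $x$-symbols $\xi_u,\xi_c$, jointly free over $(B_1,\omega)$, that share faces of $R$ with the $u$ and the $c$ of $\omega$ respectively. Let $R'$ consist of the faces in $R$ whose $u$ shares a face of $R$ with $\xi_u$, and whose $c$ shares one with $\xi_c$. Put $B_2=(B_1,\xi_u,\xi_c)$. By F1, $\omega$ is free over $B_2$, and its face lies in $R'$.

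A \emph{diagram} is a connected graph with $O(1)$ vertices and $k\ge1$ additional dangling edges, called \emph{legs}. Vertices have signs, and edges join opposite signs. Each vertex meets one edge or leg of each of the types $u,c,x$. Orient edges of type $x$ from $+$ to $-$, and the other edges from $-$ to $+$. The diagram is \emph{balanced} if its edges, excluding legs, carry a strictly positive circulation. It is then strongly connected.

A \emph{labelling} $\theta$ assigns symbols to edges and legs so that each vertex sees a face in $R$. Let $\beta$ be the number of edges outside a spanning tree. The labels of these edges and of any $k-1$ legs determine $\theta$, by working along the tree towards the remaining leg. Put
\[
d=\beta+k-1=\#\text{edges}+\#\text{legs}-\#\text{vertices},
\]
and call $\theta$ \emph{generic} if $\kappa(\theta|B_1)\ge dn-O(\delta)$.

\begin{lemma}\label{diagram}
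In a generic labelling of a balanced diagram, each leg is determined by $B_1$ and the other legs.
\end{lemma}
\begin{IEEEproof}
For an input in $\Sigma_1$ with $y=\eta$, put $u^+=z$, $c^+=a$ and $x^+=w$. By the dependencies on $\Sigma_1$, each $s^+$ is a function of $(s,\eta)$, and $\eta$ is a function of $(s,s^+)$. In each of $(u^+,c,x^+)$ and $(u,c^+,x^+)$, two entries determine the third using only $B_0$.

Let $\Gamma$ be a simple directed cycle, $f$ an edge on it, and $g$ the list of labels off $\Gamma$. Form $\theta^+$ by replacing each label $s$ on $\Gamma$ by $s^+$. At each of its vertices, $\Gamma$ uses the $x$-edge and one other edge. The spanning tree argument therefore gives $\kappa(\theta^+|B_0)\le dn+O(1)$.

By F1, $\eta$ is free over $(B_0,\theta)$, and hence so is $\theta(f)^+$. Now F3 gives $\kappa(g|B_0)\le(d-1)n+O(\delta)$. Since $g$ and $\theta(f)$ determine $\theta$ by going around $\Gamma$, the label $\theta(f)$ is free over $(B_1,g)$.

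A directed ear decomposition provides directed cycles $\Gamma_1,\ldots,\Gamma_\beta$ and edges $f_i\in\Gamma_i$ that lie on no earlier cycle. Each $\theta(f_i)$ is free over $B_1$, the legs, and the $\theta(f_j)$ with $j>i$. By F1 and F3, the legs have complexity at most $(k-1)n+O(\delta)$ given $B_1$. Any $k-1$ of them are free, so F2 applies.
\end{IEEEproof}

A \emph{rectangle} in a set $E$ of faces is a tuple $(u,u',c,c')$ all four of whose $u$--$c$ pairs belong to faces in $E$. We use the following observation repeatedly.

\smallskip
\noindent$(*)$ \emph{If $E$ is computable from $B$ and a face in $E$ is free over $B$, then the pairs $(u',c')$ completing it to a rectangle in $E$ are dense.}
\smallskip

\noindent Indeed, F4 gives $c'$ free over $(B,u,c)$ sharing a face with $u$. Then $u$ is free over $(B,c,c')$, and F4 gives $u'$.

A \emph{free rectangle} is a rectangle in $R'$ that is free over $B_2$. Its \emph{relator} is the element
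\[
x(u,c)-x(u,c')+x(u',c')-x(u',c)
\]
of the free abelian group $F$ on the $x$-symbols. The negative of a relator is a relator. A \emph{letter} is the $x$-entry of a face in $R'$ that is free over $B_2$. In the next lemma the rectangles are individually free, but may depend on each other arbitrarily.

\begin{lemma}\label{sep}
If $x,x'$ are letters and $x-x'$ is a sum of at most $m$ relators, then $\kappa(x'|x,B_2)=O_m(\delta)$.
\end{lemma}
\begin{IEEEproof}
Constants in this proof may depend on $m$.

\emph{Rewriting.} Read a word of letters as an alternating sum starting with $+$. Allow three moves:
\begin{enumerate}
\item delete two equal adjacent letters;
\item insert the letters of a free rectangle in cyclic order;
\item reverse three consecutive letters that are jointly free over $B_2$.
\end{enumerate}
We claim that $O(1)$ moves turn $x$ into $x'$. It suffices to simulate the reversal of an arbitrary triple. We can then append the negated relators, permute letters of equal sign, and cancel.

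By $(*)$ and F4, any letter $v=x(u,c)$ lies in a free rectangle with $(u,u',c')$ free over $(B_2,v)$ and any prescribed string. Let $r,r',r''$ be its other letters. Any two of them determine $(u',c')$ given $(v,u)$, so they are free over the prescribed string. All three are jointly free over $B_2$, since with $u$ they determine the rectangle. Moves 1 and 2 replace $v$ by $r-r'+r''$, and back. Expand the three given letters successively in this way. Any three of the nine new letters are free, so move 3 can interchange the first and last blocks. Contracting the blocks proves the claim.

Let $D$ list $B_2$ and all the words and rectangles used.

\emph{Rails.} Choose a $u$-symbol $p$ that is free over $D$ and shares a face of $R$ with $\xi_u$. For each word in turn we build a labelled path, its \emph{rail}, starting from $p$.

Suppose the current label is $s$ and the next letter is $v$. Choose a face of $R'$ containing $v$ whose entry $r$, of the same type as $s$, is free over everything chosen so far. Both $s$ and $r$ share faces with $\xi_u$, or both with $\xi_c$. That symbol is free over $(B_1,s,r)$, because $(s,r)$ is free over $B_2$. By F4 there is an $x$-symbol $\xi$, free over everything so far, with faces $\{s,\ell,\xi\}$ and $\{r,\ell',\xi\}$ in $R$.

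Append these two faces as vertices, with legs $\ell,\ell'$. We call this a \emph{junction}. Then append the face containing $v$ and $r$. Its third entry is the new current label, and its $x$-edge is left open. Signs alternate along the rail.

Let $\Lambda$ list all junction legs. Given $s$, the pairs $(\ell,\ell')$ and $(r,\xi)$ determine each other. Hence $(p,\Lambda)$ is free over $D$. Also, $p$ and any current label determine each other, given $D$ and the legs between them.

\emph{Ladders.} Take two consecutive words, and join their rails along $p$ with opposite signs. Cut the words into corresponding pieces: unchanged single letters, and the piece altered by the move. Close the open $x$-edges as follows, and call the resulting edges \emph{rungs}. Join corresponding occurrences of a letter to each other. For a deletion, join the two deleted occurrences. For an insertion, attach the four occurrences to the four faces of the rectangle, arranged as a cycle. All these edges join opposite signs.

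Let $\mathcal D_j$ be the diagram formed by the first $j$ pieces. Its legs are a sublist $\Lambda_j$ of $\Lambda$ and two current labels $s_j,s'_j$ of the same type. We prove by induction that $\mathcal D_j$ has a generic labelling with these legs, and that
\begin{equation}\label{ladder}
s'_j\in\cl{B_1,\Lambda_j,s_j}.
\end{equation}
For $j=0$ there is only the edge $p$, with $d=1$.

Assume both statements for $j-1$. By (\ref{ladder}), the labels outside a spanning tree are free over all the legs. By F4 we may choose them again, keeping the legs, so that they are free over $D$ and all rails. Extend this labelling by the actual labels on piece $j$.

The quantity $d$ increases by one for each new junction leg, and by the length of a tuple $t$ describing the rungs. Here $t$ is one letter, a free triple of letters, or the four coordinates of a free rectangle. The tuple $t$ is free over $B_1$ and is determined by $D$. The tuple $(s_{j-1},\Lambda_j)$ is free over $D$. The newly chosen labels are free over both. By F1 the labelling of $\mathcal D_j$ is generic.

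The pair $(s_j,s'_j)$ is free over $B_2$, since the one constructed later is free over the other. We may therefore close $\mathcal D_j$ by a junction whose $\xi$ is free over everything so far. This increases $d$ by one and keeps the labelling generic. The closed diagram is balanced: put weight $2$ on rungs and $1$ on all other edges. By Lemma~\ref{diagram}, one new leg is determined by the other, $\Lambda_j$ and $B_1$. Thus $s'_j\in\cl{B_1,\Lambda_j,s_j,\xi}$, and dropping $\xi$ proves (\ref{ladder}).

Apply (\ref{ladder}) to all consecutive words. Then $(B_2,x,p,\Lambda)$ determines the end of the last rail, and hence its only letter $x'$. Finally, drop $(p,\Lambda)$.
\end{IEEEproof}

\begin{lemma}\label{core}
There are a norm on $F$, given by word length in a finite set, and a set $A\ni0$ with $|A|\le2^{n+O(\delta)}$, with the following properties. The set $A-A$ lies within distance $O(1)$ of $A$. Balls of radius $r$ contain at most $2^{O_r(\delta)}$ points of $A$. On a dense $\Sigma_2\subseteq\Sigma_1$, the symbols $u,c,x$ have $2^{O(\delta)}$-to-one labels in $A$ with $[x]\approx[u]+[c]$.
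\end{lemma}
\begin{IEEEproof}
By $(*)$, complete the face of $\omega$ to a rectangle in $R'$ using $(u^0,c^0)$ free over $(B_2,\omega)$. Let $E$ be the set of faces forming a rectangle in $R'$ with $(u^0,c^0)$, and put $B_3=(B_2,u^0,c^0)$. Complete the face of $\omega$ to a rectangle in $E$ using $(u^1,c^1)$ free over $(B_3,\omega)$.

Let $\Sigma_2$ consist of the inputs in $\Sigma_1$ that form a rectangle in $E$ with $(u^1,c^1)$ and are free over $(B_3,u^1,c^1)$. With a suitable fixed constant in ``free'', it is dense. So is the set $X$ of letters of these rectangles.

Let $v=x_1-x_2+x_3-x_4+x_5$ with $x_i\in X$. Choose faces $(u_i,c_i,x_i)\in E$ with $(u_1,\ldots,u_5)$ free over $B_3$ and the $x_i$. Modulo one relator,
\[
x_i\equiv x(u_i,c^0)+x(u^0,c_i)-x(u^0,c^0).
\]
Since $u^0$ is free over $(B_2,c_1,c_2)$, a dense set of $u'$ makes $(u^0,u',c_1,c_2)$ a free rectangle. For these,
\[
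x(u^0,c_1)-x(u^0,c_2)\equiv x(u',c_1)-x(u',c_2).
\]
Treat $(u_2,u_3)$, $(c_3,c_4)$ and $(u_4,u_5)$ in the same way. Modulo nine relators, $v+x(u^0,c^0)$ is now a sum of ten letters with fixed signs. Given the $x_i$, these letters determine our nine choices. So $v$ has at least $2^{9n-O(\delta)}$ such representations.

Fix the constant in ``free rectangle'' to include all the rectangles just used, and give $F$ the word norm of the relators. Call a set \emph{separated} if its points are more than $18$ apart. Points of a separated set $P\subseteq3X-2X$ have no representation in common, so $|P|\le2^{n+O(\delta)}$. If $P$ lies in a ball of radius $r$, Lemma~\ref{sep} leaves at most $2^{O_r(\delta)}$ choices of the tenth letter given the first nine. In that case $|P|\le2^{O_r(\delta)}$. Both bounds apply to a maximal separated set $A\subseteq X-X$ containing $0$, since $X-X$ lies in a translate of $3X-2X$.

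Choose a maximal $T\subseteq2X-2X$ such that the sets $t+X$, $t\in T$, are more than $18$ apart. By Lemma~\ref{sep}, each contains a separated set of size at least $2^{n-O(\delta)}$, so $|T|\le2^{O(\delta)}$. By maximality, $A-A$ lies within distance $36$ of $T+A$. Add $T$ to the generators of the norm. A new ball of radius $r$ is covered by $(2|T|+1)^r$ old ones, so the bounds on balls persist.

Finally, subtract $x(u^1,c^1)$ from $x(u,c^1)$, $x(u^1,c)$ and $x$, and round the results to obtain $[u]$, $[c]$ and $[x]$. The rectangle gives $[x]\approx[u]+[c]$, and Lemma~\ref{sep} bounds the fibres.
\end{IEEEproof}

\begin{theorem}\label{rough}
Let $\Sigma_0$ be a set of at least $2^{(q+1)n}/K$ correct inputs, and let $\rho\ge1$. There are a dense $\Sigma_3\subseteq\Sigma_0$ and a $(K^{O_\rho(1)},\rho)$-rough group $A$ of exponent $q$, with $|A|\le K^{O(1)}2^n$, such that the following holds. All symbols have injective labels in $A$ on $\Sigma_3$, and the two sides of each equation in (\ref{std}) are within distance $1$.
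\end{theorem}
\begin{IEEEproof}
Work over a string describing all the objects above, and choose a new free input $\omega\in\Sigma_2$. For a signed sum $g$ of $O(1)$ points of $A$, let $g\in\cl B$ mean $\rd g\in\cl B$. By the bound on balls, this property is preserved by $\approx$ and by bounded sums.

The symbol $a$ is free over $(w,y)$, and $b_i$ is free over $(e_i,b_{-i})$. By F4 there are inputs $\omega^{(0)},\ldots,\omega^{(q-1)}\in\Sigma_2$ as follows. The input $\omega^{(0)}$ shares $(w,y)$ with $\omega$ and has $a=a^*$. For $i\ge1$, $\omega^{(i)}$ shares $(e_i,b_{-i})$ with $\omega$ and has $b_i=b_i^*$. The starred symbols are jointly free over $\omega$. Add them to the conditioning string, over which $\omega$ remains free.

By the dependencies on $\Sigma_1$, all these inputs have the same $x$. In each of the pairs $(u^{(0)},w)$, $(c^{(0)},y)$ and $(c^{(i)},e_i)$, the entries determine each other. Also $u^{(i)}\in\cl{b_{-i}}$. Define
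\begin{gather*}
[w]=[u^{(0)}],\quad[y]=-[c^{(0)}],\quad[e_i]=[c^{(i)}],\\
[a]=[w]-[u],\quad[z]=[w]-[c],\quad[b_i]=[e_i]-[c].
\end{gather*}
Since $[u]+[c]\approx[u^{(j)}]+[c^{(j)}]$ for all $j$,
\[
[a]\approx[y]+[c],\quad[z]\approx[y]+[u],\quad[b_i]\approx[u]-[u^{(i)}].
\]
It follows that
\begin{align*}
[a]&\in\cl{a,u}\cap\cl{a,c}=\cl a,\\
[z]&\in\cl{z,c}\cap\cl{z,u}=\cl z,\\
[b_i]&\in\cl{b_i,c}\cap\cl b=\cl{b_i}.
\end{align*}
Conversely $a\in\cl{[a],u}$, $z\in\cl{[z],c}$ and $b_i\in\cl{[b_i],c}$, and we may drop $u$ and $c$. So every symbol and its label determine each other.

The element $g=[u]-\sum_j[b_j]$ satisfies $g\approx[u^{(i)}]-\sum_{j\ne i}[b_j]$. Thus $g\in\cl{b_{-i}}$ for every $i$. Dropping the $b_i$ one at a time gives $g\in\cl\emptyset$. Add $g$ to $[b_1]$ and $[e_1]$. Now (\ref{std}) holds with $\approx$ in place of equality, and therefore
\[
q[c]\approx[a]-[z]+\textstyle\sum_i[e_i].
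\]
Since $z\in\cl{a,e}$ and $(a,c,e)$ is free, $q[c]\in\cl c\cap\cl{a,e}=\cl\emptyset$.

Round the labels and fix programs. We obtain a dense $\Sigma_3$ with injective labels, on which (\ref{std}) holds up to $\approx$ and $q[c]$ is within $O(1)$ of a fixed element.

Let $A_c$ be the set of labels of $c$, so $|A_c|\ge2^{-O(\delta)}|A|$. A maximal $T'\subseteq A$ for which the sets $\rd{t+A_c}$ are disjoint has at most $2^{O(\delta)}$ elements. Every $\alpha\in A$ is within $O(1)$ of $t+A_c-A_c$ for some $t\in T'$, so $q\alpha\approx qt$. Add the elements $qt$ to the generators, and divide the norm by a large constant.
\end{IEEEproof}

\section{Rough groups of bounded exponent}\label{s3}
Let $A\subseteq F$ be an $(L,\rho)$-rough group of exponent $q$, with $L\ge2$. Put $\lambda=\log L$ and $\nu=\log|A|$. All norm radii used below are bounded in terms of $q$ alone, and we fix $\rho=\rho(q)$ larger than all of them.

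We shall build an exact group a piece at a time. Lemma~\ref{seed} supplies the pieces, and Lemma~\ref{contract} prevents errors from accumulating.

Let $V$ be a finite abelian group of exponent dividing $q$. Call a random variable \emph{tame} if it takes values in $V\times A$. On $V\times F$, rounding acts on the second coordinate, and $\approx$ requires equal first coordinates. Inside an entropy, a bounded integer combination of tame variables stands for its rounding. If such a variable is $\approx$ to a bounded combination of others, its entropy given them is $O(\lambda)$.

\emph{Until the end of Lemma~\ref{contract}, relations between entropies are understood up to an additive $O(\lambda)$.} If $Y$ is independent of $(X,Z)$, submodularity applied to $(X-Y,Y-Z)$ and $(X,Z)$ gives
\begin{equation}\label{tri}
H(X-Z)+H(Y)\le H(X-Y)+H(Y-Z).
\end{equation}
For independent $X,Y,Z$ we have $H(X\pm Y)\ge H(X)$, and data processing gives
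\begin{equation}\label{kv}
H(X{+}Y{+}Z)-H(Y{+}Z)\le H(X{+}Y)-H(Y).
\end{equation}
The Ruzsa distance $d(X;Y)=H(X-Y)-\frac12H(X)-\frac12H(Y)$ is computed with independent copies. It satisfies the triangle inequality and $|H(X)-H(Y)|\le2d(X;Y)$. It does not increase under either coordinate projection $\pi$, since $H(X-Y|\pi X,\pi Y)$ is at least each of $H(X|\pi X)$ and $H(Y|\pi Y)$.

Let $Y,Y'$ be independent copies, independent of $Z$, and put $\sigma_Y(Z)=H(Z+Y-Y')-H(Y)$. By (\ref{tri}), even for dependent $Z_1,Z_2$,
\begin{equation}\label{sigma}
\sigma_Y(Z_1\pm Z_2)\le\sigma_Y(Z_1)+\sigma_Y(Z_2).
\end{equation}
Also $H(Z)\le H(Y)+\sigma_Y(Z)$, and (\ref{kv}) gives $\sigma_Y(Y)\le2d(Y;Y)$.

\begin{lemma}\label{contract}
There is $C_0=C_0(q)$ with the following property. If $X$ is tame and $d(X;X)\le E$, where $E\ge\lambda$, then some tame $Y$ has $d(Y;Y)\le C_0\lambda$ and $d(X;Y)=O(E)$.
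\end{lemma}
\begin{IEEEproof}
We follow \cite{ggmt}. Allow $X$ to carry side information. Independent copies carry independent side information, and entropies are conditioned on all of it. The preceding inequalities remain true by averaging.

Put $h=H(X)$ and $D=H(X_1+\cdots+X_q)-h$, for independent copies $X_i$. By (\ref{tri}) and (\ref{sigma}), $d(X;X)\le2D$ and $D\le2q\,d(X;X)$. Moreover, every bounded combination of copies has entropy at most $h+O(D)$. We show that if $D/\lambda$ exceeds a large constant, then $D$ can be reduced by a constant factor by moving a distance $O(D)$.

Take independent copies $X_{ij}$, $1\le i,j\le q$. Let $P=(P_i)$ be the row sums, $Q=(Q_j)$ the column sums, and $S$ the total. Put
\[
J=I(P;Q|S)=H(Q)-H(S)-H(Q|P).
\]
A row yields $q$ new variables. Variable $0$ is $\rd{P_i}$. For $1\le j<q$, variable $j$ is $X_{ij}$ with additional side information $(\rd{P_i},X_{i1},\ldots,X_{i,j-1})$. Their entropies $h_j$ sum to $qh$, with $h_0=h+D$ and $h_j\le h$ otherwise. Hence all $h_j\ge h-D$, and each new variable is within distance $O(D)$ of $X$.

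The rows provide independent copies of the new variables. So their values $D_j$ of $D$ satisfy
\begin{align*}
\sum_jD_j&\le H(S)+\sum_{j=1}^{q-1}H(Q_j|P,Q_1,\ldots,Q_{j-1})-qh\\
&\le H(S)+H(Q|P)-qh=qD-J.
\end{align*}
Fix a small constant $\epsilon>0$. If $J\ge\epsilon D$, some $D_j$ is at most $(1-\epsilon/q)D$, as required.

Suppose $J<\epsilon D$. Put
\[
T_1=\sum_{i,j}iX_{ij},\quad T_2=\sum_{i,j}jX_{ij},\quad T_3=-T_1-T_2.
\]
Since $qX_{ij}\approx0$, these are determined, up to $\approx$, by the row sums, the column sums, and the sums over classes of $i+j$ modulo $q$, respectively. By symmetry of the array, their pairwise mutual informations given $S$ are at most $J$. Any two determine the third, so their entropies given $S$ differ by at most $J$.

Let $(T_1',T_2')$ be a conditionally independent copy of $(T_1,T_2)$ given $\rd{T_3}$, $\rd S$ and the side information. Then $T_1-T_2'\approx T_1'-T_2$. Submodularity for $(T_1,T_2')$ and $(T_1',T_2)$ gives
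\begin{align*}
H(T_1-T_2'|S)&\le2H(T_1|S)+2H(T_2|S)\\
&\qquad-2H(T_1,T_2|S)+H(T_3|S)\\
&\le H(T_3|S)+2J.
\end{align*}
So the distance between the conditional laws of $T_1$ and $T_2$ is $O(J)$ on average.

Conditioning on all entries except $X_{11}$ and $X_{q1}$ shows that $H(T_1,S)\ge2h$. Hence $H(T_1|T_3,S)\ge h-O(D)$, and the conditional law of $T_1$ is at average distance $O(D)$ from $X$. By Markov's inequality, one conditioning value satisfies both bounds up to a constant factor. For the resulting variable, $D$ is replaced by $O(J+\lambda)\le D/2$.

Iterate until $D=O(\lambda)$. The distances moved sum geometrically to $O(E)$. By Markov's inequality, some value of the side information gives a law $Y$ within $O(\lambda)$ of the final variable and within $O(E)$ of the initial one. The triangle inequality gives $d(Y;Y)=O(\lambda)$.
\end{IEEEproof}

We next define a graph on $A$. Call $\beta\in A$ \emph{small} if $|\beta|\le2q+7$. Join $\alpha$ and $\alpha'$ if $\alpha'-\alpha$ is within distance $2$ of $\pm\beta$ for some small $\beta$. Points within distance $2q+6$ are adjacent. Adjacent points are within distance $2q+9$, so degrees are at most $L$.

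For $\alpha,g\in A$, rounding moves $\alpha\pm g$ by at most $2$. The map $\alpha\mapsto\rd{\alpha\pm g}$ at most doubles graph distances. Indeed, let $\zeta,\zeta'$ be the images of the ends of an edge defined by $\pm\beta$. Then $\rd{\zeta\pm\beta}$ is adjacent to $\zeta$, and is within distance $8$ of $\zeta'$.

The operation $\alpha\oplus g=\rd{\alpha+g}$ is commutative with identity $0$. The two bracketings of a triple sum are adjacent, and a $q$-fold sum of one element is adjacent to $0$.

\begin{lemma}\label{seed}
For each $k\ge1$ there is $t\le2^{O(k)}\lambda$ with the following property. Suppose that an $A$-valued variable $Y$ lies with probability at least $1/2$ in a set $P$ of size at most $2^{\nu-t}$. Then some $\psi:(\mathbb Z/q)^k\to A-A$ satisfies $\psi(s+s')\approx\psi(s)+\psi(s')$ for all $s,s'$, and
\[
H(Y+\psi(s))\ge H(Y)+k/2-O(\lambda)
\]
for independent uniform $s$. The implied constants do not depend on $k$.
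\end{lemma}
\begin{IEEEproof}
For $\alpha\in A^k$, let $\phi_\alpha(s)$ be the left-to-right $\oplus$-sum with $s_i\in\{0,\ldots,q-1\}$ copies of $\alpha_i$. The laws above turn $\phi_\alpha(s)\oplus\phi_\alpha(s')$ into $\phi_\alpha(s+s')$ in $O(k^2)$ steps, each at depth $O(k)$. So the error
\[
\rd{(\phi_\alpha(s)\oplus\phi_\alpha(s'))-\phi_\alpha(s+s')}
\]
is within graph distance $2^{O(k)}$ of $0$. The table of all $q^{2k}$ errors therefore has at most $2^{t_0}$ possible values, where $t_0=2^{O(k)}\lambda$.

Take a set of at least $2^{k\nu-t_0}$ tuples with the same table. Fix $\alpha'$ in it, choose $\alpha$ uniformly from it, and put $\psi=\phi_\alpha-\phi_{\alpha'}$. The errors cancel, leaving $|\psi(s)+\psi(s')-\psi(s+s')|\le6$.

Let $s\ne s'$ lie in $\{0,1\}^k$, say with $s_i=1$ and $s_i'=0$. With the other coordinates fixed, $\phi_\alpha(s')$ does not depend on $\alpha_i$, while $\phi_\alpha(s)$ is at most $L^k$-to-one in $\alpha_i$. So $\psi(s)-\psi(s')$ lies in a given ball of radius $12$ with probability at most $L^{k+1}2^{t_0-\nu}$. Put $t=t_0+(k+1)\lambda+k$.

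Let $s$ be uniform on $\{0,1\}^k$ and $Z=\rd{Y+\psi(s)}$. List all $s'\in\{0,1\}^k$ for which $Z-\psi(s')$ is within distance $6$ of $P$. The list contains $s$ when $Y\in P$, and on average it has at most one other member. Hence $H(s|Z,\psi)\le k/2+2$. For some $\psi$ we therefore have $I(s;Z)\ge k/2-2$, which gives the entropy bound for this $s$.

The uniform law on $(\mathbb Z/q)^k$ is a mixture of translates of the law of $s$. Approximate additivity of $\psi$ and concavity of entropy finish the proof.
\end{IEEEproof}

We need Ruzsa's theorem \cite{ruzsa}: if $0\in N\subseteq V$ and $|N+N|\le J|N|$, then $N$ generates a subgroup of size at most $J^2q^{J^4}|N|$.

\begin{lemma}\label{hom}
There is $C_1=C_1(q)\ge1$ with the following property. Let $k\ge C_1\lambda$ be an integer, and put $\gamma=C_1\lambda\nu/k$. There are a number $M$ with $\log M\le2^{O(k)}$, an abelian group $G$ of exponent dividing $q$, a map $f:A\to G$, and a colouring $\tau$ of $A$ with at most $M$ colours, such that:
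\begin{itemize}
\item[(a)] if $m\le q+1$ and $|\sum_{i=1}^m\pm\alpha_i|\le2q+9$, then $\sum_i\pm f(\alpha_i)$ depends only on the signs and colours;
\item[(b)] each fibre of $(f,\tau)$ has at most $2^\gamma M$ points;
\item[(c)] $|G|\le2^{\nu+\gamma}M$.
\end{itemize}
\end{lemma}
\begin{IEEEproof}
We construct $V$ and a tame $Y=(Y_V,Y_A)$ with $d(Y;Y)\le C_0\lambda$, starting from $V=0$ and $Y=0$. As long as Lemma~\ref{seed} applies to $Y_A$, replace $V$ by $V\times(\mathbb Z/q)^k$ and form
\[
X=\big((Y_V,s),\rd{Y_A+\psi(s)}\big).
\]
We have $H(X)=H(Y)+k\log q+O(\lambda)$. Also, $X-X'$ is determined up to $\approx$ by $Y-Y'$ and $s-s'$. So $d(X;X)=O(\lambda)$, and Lemma~\ref{contract} gives the next $Y$ at distance $O(\lambda)$ from $X$.

For large $C_1$, each step raises $H(Y_A)$ by at least $k/4$. It raises $H(Y_A|Y_V)$ and $\log|V|-H(Y_V)$ by at most $O(\lambda)$. The process stops within $4\nu/k$ steps, and then
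\begin{equation}\label{end}
H(Y_A|Y_V)\le\gamma,\qquad\log|V|\le H(Y_V)+\gamma.
\end{equation}

\emph{Passing to a set.} Put $h=H(Y)$. Let $\mu_g$ be the law of $\rd{g+Y-Y'}$, and let $\mu$ be its average over $g$ distributed as $Y$. By (\ref{kv}), the relative entropy $D_{\rm KL}(\mu_g\|\mu)$ is $O(\lambda)$ on average. It is therefore $O(\lambda)$ on a set $S\subseteq V\times A$ with $p=\Pr(Y\in S)\ge1/2$.

Every $S$-valued $Z$ has $\sigma_Y(Z)=O(\lambda)$, because $I(Z;Z+Y-Y')$ is at most the average of $D_{\rm KL}(\mu_Z\|\mu)$. By (\ref{sigma}), every variable on a bounded sum of copies of $\pm S$ has entropy at most $h+O(\lambda)$. Thus
\begin{equation}\label{size}
|\rd{mS-m'S}|\le2^{h+O(\lambda)}\quad\text{for }m,m'=O(1).
\end{equation}

Conditioning on whether $Y\in S$ gives
\begin{align*}
H(Y-Y')&\ge ph+(1-p)H(Y|Y\notin S)-O(\lambda)\\
&\ge h+p(h-\log|S|)-O(\lambda).
\end{align*}
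So $\log|S|\ge h-O(\lambda)$. Write $S_V,S_A$ for the projections of $S$. The same argument gives $\log|S_V|\ge H(Y_V)-O(\lambda)$. The stopping rule gives $\log|S_A|>\nu-t$, where $t\le2^{O(k)}$.

\emph{The group.} Let $N$ consist of the $v\in V$ such that $(v,g)\in(2q+2)(S-S)$ for some $g$ with $|g|\le r$. Here $r=r(q)$ is a constant large enough for the uses below. Lift the elements of $N+N$ to such sums, lift those of $S_A$ to $S$, add, and round. This map is at most $L$-to-one, so (\ref{size}) gives
\[
|N+N|\,|S_A|\le2^{h+O(\lambda)}.
\]
The set $N$ contains a translate of each fibre of $S\to S_A$, so $|N|\ge|S|/|S_A|$. By Ruzsa's theorem, the subgroup $W$ generated by $N$ satisfies
\begin{equation}\label{W}
\big|\log|W|-(h-\log|S_A|)\big|\le L^{O(1)}\le2^{O(k)}.
\end{equation}
Put $G=V/W$. Then (c) follows from (\ref{end}) and (\ref{W}).

Choose a maximal $T\subseteq A$ for which the sets $\rd{\alpha+S_A}$, $\alpha\in T$, are disjoint. Then $|T|\le L2^t$. For each $\alpha\in A$ we can choose $\tau(\alpha)\in T$ and $(v_\alpha,g_\alpha)\in S-S$ with $\alpha\approx\tau(\alpha)+g_\alpha$. Put $f(\alpha)=v_\alpha+W$.

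If two sums as in (a) have the same signs and colours, the corresponding sums of the $g_\alpha$ differ by $O(1)$. So the sums of the $v_\alpha$ differ by an element of $N$. This proves (a).

For (b), let $\Phi$ be a fibre. Choose a maximal $S'\subseteq S$ whose $V$-coordinates are distinct modulo $W$. By (\ref{end}) and (\ref{W}),
\[
\log|S'|\ge\log|S_V|-\log|W|\ge\nu-\gamma-2^{O(k)}.
\]
Suppose $\rd{\alpha+g}=\rd{\alpha'+g'}$, with $\alpha,\alpha'\in\Phi$ and $(v,g),(v',g')\in S'$. Then $v_\alpha-v_{\alpha'}+v-v'\in N$, so $(v,g)=(v',g')$ and $\alpha\approx\alpha'$. Hence $|\Phi||S'|\le L2^\nu$, which proves (b).
\end{IEEEproof}

\begin{theorem}\label{exact}
Let $A$ be an $(L,\rho(q))$-rough group of exponent $q$, with $L\ge2$. There are an abelian group $G$ of exponent dividing $q$ and a surjection $\pi:A\to G$, with fibres of size at most $2^{2^{L^{O(1)}}}$, such that $\sum_{i=1}^m\pm\pi(\alpha_i)=0$ whenever $m\le q+1$ and $|\sum_i\pm\alpha_i|\le1$.
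\end{theorem}
\begin{IEEEproof}
Let $G$ be the set of components of the graph on $A$, and let $\pi$ be the natural map. By the properties of $\oplus$, it descends to an abelian group law of exponent dividing $q$, and $\pi(\rd{\alpha\pm g})=\pi(\alpha)\pm\pi(g)$. Evaluate a sum as in the statement from left to right, rounding each time. The result has norm at most $2q+3$, so it is adjacent to $0$. This proves the required relations.

It remains to bound the components. Subtraction maps each of them at most $L$-to-one into the component $A_0$ of $0$. The set $A_0$ is a rough group with the same parameters. It contains all the small elements, so its own graph is connected.

Apply Lemma~\ref{hom} to $A_0$ with $k=\lceil2C_1\lambda\rceil$, so that $M\le2^{L^{O(1)}}$. By (a), the increments of $f$ along edges take at most $M^2$ values. By connectedness, $f$ takes at most $q^{M^2}$ values. Now (b) gives
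\[
\log|A_0|\le M^2\log q+2\log M+\tfrac12\log|A_0|,
\]
and hence $\log|A_0|\le2^{L^{O(1)}}$.
\end{IEEEproof}

\section{Linearity of approximate solutions}\label{s4}
\begin{theorem}\label{main}
For each $q\ge2$ there is a constant $C$ with the following property. Let $n,K\ge2$, and let $\Sigma_0$ be a set of at least $2^{(q+1)n}/K$ correct inputs of a code of length $n$ for $\Nq$. Put
\[
\Delta=\min\Big\{2^{K^C},\ \frac{Cn\log K}{\log n}\Big\}.
\]
Then there are an abelian group $G$ of exponent dividing $q$, with $|G|\le2^{n+\Delta}$, and a set $\Sigma\subseteq\Sigma_0$ with $|\Sigma|\ge2^{(q+1)n-\Delta}$, such that the code is linear over $G$ on $\Sigma$.
\end{theorem}
\begin{IEEEproof}
Apply Theorem~\ref{rough} with $\rho=\rho(q)$, taking $L$ to be a fixed power of $K$.

Labels in $G$ that are at most $J$-to-one can be made injective at a cost of a factor $J^{2q+5}$ in the number of inputs. To do so, number the values within each fibre, and keep the inputs with the most common pattern of numbers. Composing our labels with the map of Theorem~\ref{exact} therefore proves the first bound.

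For the second bound, put $k=\lfloor\epsilon\log n\rfloor$, with $\epsilon>0$ so small that $\log M=O(\sqrt n)$ in Lemma~\ref{hom}. If $k<C_1\lambda$, then $\log n=O(\log K)$. In that case, for large $C$, a single input and the trivial group suffice.

Otherwise the lemma applies, with $\gamma=O(n\log K/\log n)$. Keep the inputs with the most common pattern of colours, and compose the labels with $f$. By (a), each equation in (\ref{std}) holds up to a fixed additive constant. Subtracting the labels of one retained input removes these constants. By (b), the total loss in the number of inputs, including the step that makes the labels injective, is a factor of at most $K^{O(1)}(2^\gamma M^2)^{2q+5}$. Part (c) bounds $|G|$.
\end{IEEEproof}

If $q=p_1\cdots p_l$ for distinct primes $p_i$, then $G$ is a direct sum of vector spaces over the fields $\mathbb F_{p_i}$. On $\Sigma$, the code is thus a product of vector linear codes in the characteristics permitted by \cite{dr}.

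Theorem~\ref{main} with $q=2$ also holds for the original Fano network, where $e_1=x$ and the terminal $(e_1,b_1)\to c$ is absent. For a free correct input, $c\in\cl{a,y}\subseteq\cl{a,b_1,x}$, and we may drop $a$. Fixing programs supplies the missing terminal on a dense set.

\begin{corollary}
For each $\varepsilon>0$ there is $\varepsilon'>0$ with the following property. Suppose that a Steiner triple system on $v$ points contains at least $\varepsilon v^3$ Fano subplanes. Then at least $\varepsilon'v^2$ of its triples are sent to lines by an injection of their points into a binary projective space with at most $v/\varepsilon'$ points.
\end{corollary}
\begin{IEEEproof}
Write $a\circ b$ for the third point of the triple through $a$ and $b$, and encode points by $n=\lceil\log v\rceil$ bits. Use the code for $\mathcal N_2$ with $w=a\circ b$, $e_1=x=b\circ c$, $y=w\circ x$, $z=w\circ c$ and $u=y\circ z$. The terminal demanding $b$ outputs $u$, and the others apply $\circ$ to their two inputs.

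Let $\Sigma_0$ be the set of ordered triples that generate Fano subplanes. These inputs are correct, and there are at least $\varepsilon v^3$ of them. Theorem~\ref{main} gives $\Omega_\varepsilon(v^2)$ triples $(a,b,w)$ whose labels sum to zero in a binary vector space $G$ of size $O_\varepsilon(v)$.

Partition the points into three classes so that at least $1/27$ of these triples have $a,b,w$ in classes $1,2,3$ respectively. A random partition achieves this on average. Map a point of class $j$ to its label in that position, followed by the $j$th non-zero vector of $\mathbb F_2^2$. This is the required injection into the non-zero vectors of $G\times\mathbb F_2^2$.
\end{IEEEproof}

\section{Conclusion}\label{s5}
The generalized Fano networks were designed to restrict the characteristic of linear codes. We have shown that they impose the same algebra on arbitrary codes with bounded overhead and constant success probability, on a constant fraction of the inputs. When $\log K=o(\log n)$, they impose it on a $2^{-o(n)}$ fraction.

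Two questions remain open. The first is whether $\Delta=O(\log K)$ is possible, which would extend the result to all codes whose rate tends to $1$. The losses in Section~\ref{s2} are already polynomial in $K$, so this is a question about rough groups. The second is whether a similar theorem holds for the generalized non-Fano networks of \cite{dr}, which do not bound the exponent.

\end{document}
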